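# Sharp Limits on Blending Inequalities for Chance-Constrained Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao, Huang and Zeng obtain cuts for a joint chance constraint by *blending*. They add one mixing inequality per row and then remove one copy of a term $1-z_\theta$ common to all of them. The other complemented variables must differ from row to row, and a cover condition ensures validity. Blending is defined for any number of rows and was shown to give facets for two. We determine how far this extends. If the scenario probabilities differ by a factor of at most $\kappa$, every blending inequality is implied by its single-row ingredients and a valid blend of at most $\lceil\kappa\rceil+2$ of them. For every $\kappa\ge1$ we construct a facet-defining blending inequality with exactly this many rows. With equal probabilities the limit is therefore three rows, even if arbitrary valid single-row inequalities are blended. If each of the other complemented variables may occur in $k\ge1$ rows, the exact limit is $k+\lceil\kappa\rceil+1$. For equal probabilities and $k=1$, we also allow arbitrary nonnegative multipliers and drop the cover condition. In a facet, the coefficient of $1-z_\theta$ is then at most the sum of the two largest contributions of single rows, and this is sharp for every number of rows from three on. For bounded $k$ and $\kappa$, the reduction gives a polynomial-time method for separating blending inequalities from a cut pool.

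## 1 Introduction

A chance-constrained program with random right-hand side requires $\mathbb P\{\mathbf y\ge\mathbf h(\omega)\}\ge1-\tau$, where $\mathbf y\in\mathbb R^d$ depends linearly on the decisions. Suppose there are $n$ scenarios, and scenario $i$ has probability $\pi_i$ and right-hand side $(h_{1i},\dots,h_{di})\ge0$. Write $[i,j]=\{i,\dots,j\}$, and let $z_i=1$ permit scenario $i$ to be violated. The usual mixed-integer formulation [8, 10] contains the set

$$\mathcal Q=\Big\{(\mathbf y,\mathbf z)\in\mathbb R^d_+\times\{0,1\}^n:\ \sum_{i=1}^n\pi_iz_i\le\tau,\quad y_r\ge h_{ri}(1-z_i)\ \ \forall r\in[1,d],\ i\in[1,n]\Big\}.$$

For $J\subseteq[1,d]$, let $\mathcal Q_J$ be the relaxation that keeps only the rows in $J$. The set $\mathcal Q_r=\mathcal Q_{\{r\}}$ is a mixing set with a $0$–$1$ knapsack. We assume $0<\pi_i\le\tau<1$, so $\operatorname{conv}(\mathcal Q)$ has dimension $n+d$.

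A set $S$ of scenarios is a *cover* if $\pi(S)=\sum_{i\in S}\pi_i>\tau$. We let $p$ be the largest size of a set that is not a cover, and define

$$\kappa=\frac{\max_i\pi_i}{\min_i\pi_i},\qquad K=\lceil\kappa\rceil .$$

Without the knapsack, the convex hull is given by the mixing inequalities [2, 6]. For one row with the knapsack, increasingly general inequalities were found by Luedtke et al. [10], Küçükyavuz [8], Abdi and Fukasawa [1], Zhao et al. [12, 13], and Davarnia and Rahimian [4]. For several rows, Küçükyavuz [8] aggregates the rows into one mixing set, and Kılınç-Karzan et al. [7] use the knapsack through a quantile bound.

Zhao, Huang and Zeng [12, 13] combine the single-row cuts themselves; see also the survey [9]. They take one valid inequality $g_r\ge0$ for each $\mathcal Q_r$, scaled to contain the term $1-z_\theta$ for a common scenario $\theta$. Under a cover condition they derive the *blending inequality*

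$$\sum_{r=1}^d g_r\ \ge\ 1-z_\theta. \tag{1}$$

Their definition allows any $d$, but their facet theorem [12, Theorem 4.2] concerns $d=2$ and equal probabilities. They also ask how to generate these cuts effectively, and suggest using a cut pool. The journal version [13] gives a separation heuristic. We follow the definitions and numbering of [12].

To our knowledge, it has been open how many rows can usefully be blended. We give the exact answer. Let $k$ bound the number of the functions $g_r$ in which any one variable $z_i$, $i\ne\theta$, has a negative coefficient. In [12], $k=1$.

- Under the cover condition, (1) is implied by the inequalities $g_r\ge0$ and a valid blend of at most $k+K+1$ of them (Theorem 2.2). The $g_r$ need not belong to any known family, so better single-row inequalities cannot raise this limit.
- For all $k\ge1$ and $\kappa\ge1$, some blend of exactly $k+K+1$ rows defines a facet (Theorem 3.1). For $k=1$ it is a blending inequality exactly as defined in [12].
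- With equal probabilities and $k=1$, multipliers do give facets with any number of rows. However, (1) retains $d-1$ copies of $1-z_\theta$, while such a facet retains at most the weight of two copies. This bound is attained for every $d\ge3$ (Theorems 4.1 and 4.2).

Sections 2, 3 and 4 prove these three statements in turn. Section 5 applies them to separation and compares blending with aggregation. Section 6 lists what remains open.

## 2 Reduction of blending inequalities to few rows

We first recall the construction in [12]. Fix a row, drop its index, and number the scenarios so that $h_1\ge\dots\ge h_n$. Let $\nu$ be the largest integer with $\pi([1,\nu])\le\tau$. Choose

- $m\in[1,\nu]$ and $q\in[1,p-m]$;
- integers $0\le s_1\le\dots\le s_{q+1}=\nu-m+1$;
- indices $1=t_1<\dots<t_a\le m$, with $t_{a+1}=m+s_1$;
- distinct indices $l_1,\dots,l_q$ with $l_j>m+s_j$.

For every $j\in[1,q]$, these must satisfy

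$$\pi([1,m+s_j])+\big(\text{sum of the } q-j+1 \text{ smallest of }\pi_{l_1},\dots,\pi_{l_q}\big)>\tau. \tag{2}$$

Put $\delta_1=h_{m+s_1}-h_{m+s_2}$ and, for $j\in[2,q]$,

$$\delta_j=\max\Big\{\delta_{j-1},\ h_{m+s_1}-h_{m+s_{j+1}}-\sum_{i<j:\ l_i>m+s_j}\delta_i\Big\}.$$

The resulting single-row inequality is

$$y+\sum_{j=1}^a(h_{t_j}-h_{t_{j+1}})z_{t_j}+\sum_{j=1}^q\delta_j(1-z_{l_j})\ge h_1. \tag{3}$$

**Theorem 2.1 (Theorems 2.2 and 4.1 in [12])** *Inequality (3) is valid for its row. Take one such inequality with $\delta_1>0$ for each row $r$, and let $g_r$ be its slack divided by $\delta_1$. Suppose that $l_1$ is the same scenario $\theta$ in all rows, and that the scenario sets $\{l_2,\dots,l_q\}$ of different rows are disjoint. Let $A_r$ consist of the first $m+s_1$ scenarios of row $r$. If $\bigcup_rA_r$ is a cover, then (1) is valid for $\mathcal Q$.*

We call these the *standard* blending inequalities. Our upper bound holds for the following larger class.

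**Definition 1** *Fix a scenario $\theta$, the* pivot, *and let $E=[1,n]\setminus\{\theta\}$. For each row $r$, let*

$$g_r=c_ry_r+\sum_{i=1}^n\alpha_{ri}z_i-b_r,\qquad c_r>0,\quad\alpha_{r\theta}=-1,$$

*be nonnegative on $\mathcal Q_r$, and put $N_r=\{i\in E:\alpha_{ri}<0\}$.*

- *The functions have* overlap at most $k$ *if no scenario lies in more than $k$ of the sets $N_r$.*
- *A set $A_r\subseteq E$ is a* guard *for $g_r$ if $g_r\ge1-z_\theta$ at every point of $\mathcal Q_r$ that has $z_i=0$ for some $i\in A_r$.*
- *The* cover condition *holds if guards have been chosen whose union is a cover.*

The cover condition makes (1) valid, because every feasible $\mathbf z$ vanishes somewhere on a cover.

Standard blending inequalities satisfy Definition 1 with $k=1$. To check the guards, suppose $z_i=0$ for some $i\le m+s_1$. Let $j\le a$ be the first index with $z_{t_j}=0$, or let $j=a+1$ if there is none. Then $y\ge h_{t_j}$, so $y$ and the first sum in (3) add up to at least $h_1$. The slack is therefore at least $\delta_1(1-z_\theta)$.

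**Theorem 2.2** *Let $g_1,\dots,g_d$ have overlap at most $k$ and satisfy the cover condition. Put $D=k+K+1$. There is a set $J\subseteq[1,d]$ with $|J|=\min\{d,D\}$ such that*

$$\sum_{r\in J}g_r\ge1-z_\theta \tag{4}$$

*is valid for $\mathcal Q_J$. If $d>D$, the face of $\operatorname{conv}(\mathcal Q)$ defined by (1) has dimension at most $n+D-1$, so it is not a facet.*

Two comments precede the proof.

- For standard blending inequalities $D=\lceil\kappa\rceil+2$. With equal probabilities $D=3$.
- The guards of the rows in $J$ need not form a cover, so (4) needs a different reason to be valid. We show that a small value of $g_r$ forces further scenarios, beyond $A_r$, to be violated.

Call $S\subseteq E$ *$r$-closed* if $A_r\subseteq S$ and, for every $e\in E$,

$$\big|\{i\in S\setminus N_r:\ h_{ri}\le h_{re}\}\big|\ge K\quad\Longrightarrow\quad e\in S. \tag{5}$$

The set $E$ is $r$-closed, and intersections of $r$-closed sets are $r$-closed. Hence there is a smallest set $\operatorname{cl}(J)$ that is $r$-closed for all $r\in J$. It is obtained from $\bigcup_{r\in J}A_r$ by applying (5) until nothing changes.

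**Lemma 2.1** *Let $(\mathbf y,\mathbf z)\in\mathcal Q_r$ have $z_\theta=0$ and $g_r<1$, and let $V=\{i:z_i=1\}$. Then $V\cup\{\theta\}$ is a cover and $V$ is $r$-closed.*

**Proof** If $V\cup\{\theta\}$ were not a cover, raising $z_\theta$ to 1 would give a point of $\mathcal Q_r$ with $g_r<0$. The guard property gives $A_r\subseteq V$.

Suppose (5) fails. Then there are $e\in E\setminus V$ and $I\subseteq V\setminus N_r$ with $|I|=K$ and $h_{ri}\le h_{re}$ for all $i\in I$. Set $z_i=0$ for $i\in I$, set $z_\theta=1$, and keep $\mathbf y$. Row $r$ still holds, because $y_r\ge h_{re}\ge h_{ri}$ for $i\in I$. The knapsack still holds, because $\pi(I)\ge K\min_i\pi_i\ge\pi_\theta$. Since $\alpha_{ri}\ge0$ on $I$, the value of $g_r$ falls by at least 1. It becomes negative at a point of $\mathcal Q_r$, a contradiction. □

**Proposition 2.1** *If $\operatorname{cl}(J)$ is a cover, then (4) is valid for $\mathcal Q_J$.*

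**Proof** A point of $\mathcal Q_J$ violating (4) has $z_\theta=0$ and $g_r<1$ for all $r\in J$. By Lemma 2.1, its set $V$ contains $\operatorname{cl}(J)$. This violates the knapsack. □

For a set $R$ of rows, write $A(R)=\bigcup_{r\in R}A_r$. The next lemma is the main step.

**Lemma 2.2** *Suppose the overlap is at most $k$. Every $R\subseteq[1,d]$ has a subset $J$ with $|J|=\min\{|R|,D\}$ and $A(R)\subseteq\operatorname{cl}(J)$.*

**Proof** We use induction on $|R|$. If $|R|\le D$, take $J=R$.

Let $|R|>D$. For $r\in R$, let $B_r$ consist of $K$ scenarios of $A(R)\setminus N_r$ with the smallest values $h_{ri}$. If there are fewer than $K$ such scenarios, take them all. By (5),

$$\text{an } r\text{-closed set that contains } B_r \text{ contains } A(R)\setminus N_r. \tag{6}$$

For $j\in R$, let $P_j=A(R)\setminus A(R\setminus\{j\})$. These sets are pairwise disjoint, so each $B_r$ meets at most $K$ of them. There are $|R|$ sets of each kind. Hence some $P_j$ meets at most $K$ of the sets $B_r$.

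Apply the induction hypothesis to $R\setminus\{j\}$. It gives a set $J$ of $D=k+K+1$ rows with

$$A(R)\setminus P_j=A(R\setminus\{j\})\subseteq\operatorname{cl}(J).$$

At least $k+1$ rows $r\in J$ have $B_r\cap P_j=\emptyset$. For each of them $B_r\subseteq\operatorname{cl}(J)$, so (6) gives $A(R)\setminus N_r\subseteq\operatorname{cl}(J)$. No scenario belongs to $k+1$ of the sets $N_r$. Therefore $A(R)\subseteq\operatorname{cl}(J)$. □

**Proof of Theorem 2.2** Apply Lemma 2.2 with $R=[1,d]$. Then $\operatorname{cl}(J)$ is a cover, and Proposition 2.1 gives (4).

Let $d>D$. Inequality (1) is the sum of (4) and the inequalities $g_r\ge0$ for $r\notin J$. All $d-D+1$ of these are tight on the face defined by (1). They involve disjoint nonempty sets of $y$-variables, so they are linearly independent. The face has dimension at most $n+d-(d-D+1)=n+D-1$. □

One might try to avoid this limit by removing several common terms at once. That gives no facets with more rows.

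**Proposition 2.2** *Let $\Theta$ be a nonempty set of scenarios and let $\varphi=\sum_{\theta\in\Theta}\mu_\theta(1-z_\theta)$ with all $\mu_\theta>0$. In Definition 1, take $E=[1,n]\setminus\Theta$, require only $\alpha_{r\theta}<0$ for $\theta\in\Theta$, and replace $1-z_\theta$ by $\varphi$. If the overlap is at most $k$, the cover condition holds and $d>D$, then $\sum_rg_r\ge\varphi$ does not define a facet.*

**Proof** Lemma 2.2 concerns only sets and orderings, so it still gives $J$ with $|J|=D$ for which $\operatorname{cl}(J)$ is a cover. Consider a point of $\mathcal Q$ with $\sum_rg_r=\varphi$, and let $V=\{i:z_i=1\}$. If $\varphi=0$, all $g_r$ vanish.

Otherwise $z_\theta=0$ for some $\theta\in\Theta$. The cover condition gives a row $u$ with $g_u\ge\varphi$, so $g_r=0$ for $r\ne u$. For these rows, the guard property and the exchange in Lemma 2.1, made with this $\theta$, show that $V\cap E$ is $r$-closed. As $V$ cannot contain $\operatorname{cl}(J)$, we get $u\in J$.

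Thus $g_r=0$ on the whole face for every $r\notin J$. Any one of these equations is independent of $\sum_rg_r=\varphi$. □

## 3 Facet-defining blending inequalities

We now show that Theorem 2.2 is exact.

**Theorem 3.1** *Let $\kappa\ge1$ be real, let $k\ge1$ be an integer, and let $d\in[k+2,\ k+\lceil\kappa\rceil+1]$. There is an instance with probability ratio $\kappa$ in which $d$ inequalities of the form (3) have overlap $k$, satisfy the cover condition, and give a facet-defining inequality (1). For $k=1$ this is a standard blending inequality. All $h_{ri}$ lie in $\{0,1,2\}$, and $\tau$ can be made arbitrarily small.*

**Example 1** *Take 13 equally likely scenarios, $p=11$, $\theta=13$, and*

$$(h_{ri})=\left(\begin{array}{ccc|ccc|ccc|ccc|c}
2&2&2&0&0&0&1&2&2&2&2&2&0\\
1&2&2&2&2&2&0&0&0&2&2&2&0\\
0&0&0&1&2&2&2&2&2&2&2&2&0
\end{array}\right).$$

*Row $r$ has the valid inequality $y_r+\sum_{i:\,h_{ri}=0}(1-z_i)\ge2$. Blending the three rows gives*

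$$y_1+y_2+y_3+\sum_{i=1}^9(1-z_i)+2(1-z_{13})\ge6.$$

*This is the case $k=\kappa=1$ of the construction below, so it defines a facet.*

We describe a family of instances that is also used in Section 4. Let $X_0,X_1,\dots,X_d$ be disjoint *blocks* of three scenarios each, and let $W$ be their union. The remaining scenarios are $\theta$ and any number of *idle* scenarios.

For $j\in[1,d]$, one scenario $u_j\in X_j$ has weight 1. Every other scenario has weight $\kappa$. Writing $w$ for weight, the knapsack is

$$\sum_iw_iz_i\le w(W)-1. \tag{7}$$

Dividing by the total weight gives $\pi$ and $\tau$. Adding idle scenarios makes $\tau$ as small as desired.

For each row $r$, choose

- a nonempty union $N_r$ of blocks among $X_1,\dots,X_d$;
- a set $M_r\subseteq W\setminus(X_0\cup N_r)$ of scenarios of weight 1, with $1\le|M_r|\le K$ and at most one scenario in each block.

Put $A_r=W\setminus(N_r\cup M_r)$, and define

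$$h_{ri}=\begin{cases}2&i\in A_r,\\1&i\in M_r,\\0&\text{otherwise,}\end{cases}\qquad\quad g_r=y_r+\sum_{i\in N_r\cup\{\theta\}}(1-z_i)-2. \tag{8}$$

**Lemma 3.1** *The inequality $g_r\ge0$ is valid for $\mathcal Q_r$, and $A_r$ is a guard for it. It has the form (3) with $l_1=\theta$ and $\delta_1=1$, and $A_r$ consists of the first $m+s_1$ scenarios.*

**Proof** If $y_r\ge2$, then $g_r\ge1-z_\theta\ge 0$. This also gives the guard property.

If $y_r<2$, then $z_i=1$ on $A_r$. Since $|M_r|<\kappa+1$,

$$w(A_r\cup N_r\cup\{\theta\})=w(W)-|M_r|+\kappa>w(W)-1. \tag{9}$$

So $\mathbf z$ has at least one zero on $N_r\cup\{\theta\}$, which suffices when $y_r\ge1$. If $y_r<1$, then $z_i=1$ on $M_r$ as well. Deleting one scenario from $W\cup\{\theta\}$ leaves weight at least $w(W)$, so there are at least two such zeros. Hence $g_r\ge0$ in all cases.

To identify the parameters, list the scenarios in the order $A_r$, $M_r$, $N_r$, $\theta$, idle. Within $N_r$, list them by nonincreasing weight. Let $\sigma=|A_r|$ and $\sigma'=\sigma+|M_r|$. Take $m=\sigma-1$, $a=1$, $q=|N_r|+1$, and

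$$m+s_1=\sigma,\qquad m+s_j=\sigma'+j-2\quad(j\in[2,q+1]),$$

$$l_1=|W|+1,\qquad l_j=\sigma'+j-1\quad(j\in[2,q]).$$

Here $\nu=|W|-1\le p$. Thus $m+s_{q+1}=|W|=\nu+1$ and $q\le|N_r|+|M_r|\le p-m$. Also $l_j>m+s_j$ for all $j$. Condition (2) for $j=1$ is (9). For $j\ge2$ its left side equals $\pi(W)>\tau$.

We have $\delta_1=2-1=1$. For $j\ge2$, the sum in the definition of $\delta_j$ includes $\delta_1$, so $\delta_j=1$. Finally $h_{t_1}-h_{t_2}=0$. So (3) is $g_r\ge0$. □

For a set $V$ that is not a cover, *the point of $V$* is the point of $\mathcal Q$ in which $\mathbf z$ is the indicator vector of $V$ and $y_r=\max_{i\notin V}h_{ri}$. We write $\mathbf g(V)=(g_1(V),\dots,g_d(V))$ for the values of the $g_r$ there.

**Lemma 3.2** *In an instance (7)–(8), suppose that $\sum_rg_r\ge\mu(1-z_\theta)$ is valid, and tight at the points of $d$ sets $V$ whose vectors $\mathbf g(V)$ are linearly independent. Then it defines a facet.*

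**Proof** Consider the following sets.

(a) $W\cup\{\theta\}$ with two scenarios of one block removed.

(b) $W\cup\{\theta\}$ with $X_0$ removed and at most one idle scenario added.

They satisfy (7), because two scenarios of a block weigh at least $\kappa+1$, and $w(X_0)=3\kappa$.

All $g_r$ vanish at their points. If the affected block lies in $N_r$, then $y_r=0$ and the sum in (8) is 2. Otherwise some removed scenario lies in $A_r$, so $y_r=2$ and the sum is 0.

The $\mathbf z$-parts of these points affinely span the hyperplane $z_\theta=1$. The sets (b) give the unit directions of the idle scenarios. Comparing (b) with (a) for $X_0$ gives the unit directions of $X_0$. So the affine hull contains the indicator vector of $W\cup\{\theta\}$. Subtracting the vectors (a) from it gives the indicator vectors of the three pairs in each block, and these span the coordinates of that block.

We thus have $n$ affinely independent tight points at which the affine map $\mathbf g$ vanishes. Adding the $d$ given points yields $n+d$ affinely independent tight points. □

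**Proof of Theorem 3.1** With indices taken cyclically in $[1,d]$, let

$$N_r=X_{r+1}\cup\dots\cup X_{r+k},\qquad M_r=\{u_j:\ j\notin\{r,r+1,\dots,r+k\}\}.$$

Then $|M_r|=d-k-1\in[1,K]$, and the overlap is $k$. Since $X_0\cup X_r\subseteq A_r$, the union of the guards is the cover $W$. So (1) is valid. By Lemma 3.1 it is a standard blending inequality when $k=1$.

The set $V_j=W\setminus\{u_j\}$ satisfies (7). At its point, $z_\theta=0$ and

- $g_j=2+1-2=1$, because $u_j\in A_j$;
- $g_r=0+2-2=0$ if $u_j\in N_r$;
- $g_r=1+1-2=0$ if $u_j\in M_r$.

These cases exhaust the rows. So $\mathbf g(V_j)$ is the $j$th unit vector, and (1) is tight there. Lemma 3.2 completes the proof. □

**Corollary 3.1.1** *Over all instances with probability ratio at most $\kappa$, the largest number of rows in a facet-defining standard blending inequality is exactly $\lceil\kappa\rceil+2$.*

## 4 Blending with arbitrary multipliers

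Inequality (1) can often be strengthened by reweighting the rows or by removing more copies of $1-z_\theta$. After scaling, every such inequality has the form

$$\sum_{r=1}^d\lambda_rg_r\ge1-z_\theta,\qquad\boldsymbol\lambda\ge0. \tag{10}$$

Row $r$ contributes $\lambda_r$ copies of $1-z_\theta$. When all terms are moved to the left, $\sum_r\lambda_r-1$ copies remain. The next theorem bounds this number. It needs no cover condition, so it applies however the validity of (10) was established.

**Theorem 4.1** *Suppose all scenarios are equally likely, and let $g_1,\dots,g_d$ be as in Definition 1 with overlap at most $k$, where $k\ge1$. If (10) defines a facet of $\operatorname{conv}(\mathcal Q)$, then*

$$\sum_{r=1}^d\lambda_r-1\ \le\ \max_{|I|\le2k}\ \sum_{r\in I}\lambda_r. \tag{11}$$

*Every valid inequality (10) is implied by the inequalities $g_r\ge0$ and valid inequalities (10) that satisfy (11).*

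For $k=1$ and unit multipliers, (11) reads $d-1\le2$. So with equal probabilities the three-row limit on facets holds even without the cover condition. The proof rests on a counting lemma.

**Lemma 4.1** *Let $\mathcal V$ be a nonempty finite family of distinct finite sets of equal size. Let $N_r$, $r\in J$, be sets such that no element lies in more than $k$ of them. For each $r$, let $\mathcal F_r\subseteq\mathcal V$ be such that the sets $V\setminus N_r$, $V\in\mathcal F_r$, are totally ordered by inclusion. Then*

$$\sum_{r\in J}\max\{|\mathcal F_r|-1,0\}\le2k(|\mathcal V|-1).$$

**Proof** We use induction on $|\mathcal V|$. Discard the indices with $|\mathcal F_r|\le1$. If none remain, there is nothing to prove.

List each remaining $\mathcal F_r$ so that the sets $V\setminus N_r$ are nondecreasing. Let $U_r$ be its first member and $U_r'$ its last. These are distinct sets of equal size. Hence $U_r\setminus U_r'$ is a nonempty subset of $N_r$, and it has the same size as $U_r'\setminus U_r$. With $Z=\bigcup_r(U_r\setminus U_r')$,

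$$\sum_r|U_r'\setminus U_r|=\sum_r|U_r\setminus U_r'|\le k|Z|.$$

So some $e\in Z$ lies in at most $k$ of the sets $U_r'\setminus U_r$.

Divide $\mathcal V$ into the sets that contain $e$ and those that do not. Both parts are nonempty, since $e\in Z$. If $\mathcal F_r$ meets both parts, then either $e\in N_r$ or, by the ordering, $e\in U_r'\setminus U_r$. This happens for at most $2k$ indices.

Apply the induction hypothesis to each part, with the families $\mathcal F_r$ restricted to it. The two resulting sums total at most $2k(|\mathcal V|-2)$. The original sum exceeds this total by one for each $\mathcal F_r$ that meets both parts, hence by at most $2k$. □

**Proof of Theorem 4.1** Inequality (10) always holds when $z_\theta=1$, and each $g_r$ increases with $y_r$. So (10) is valid exactly when $\boldsymbol\lambda$ lies in

$$\Lambda=\{\boldsymbol\lambda\ge0:\ \boldsymbol\lambda^T\mathbf g(V)\ge1\quad\forall V\subseteq E,\ |V|\le p\}.$$

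This is a blocking polyhedron in the sense of [5]. Each of its points is a convex combination of vertices plus a nonnegative vector.

The functions $g_1,\dots,g_d,1-z_\theta$ are linearly independent, so distinct points of $\Lambda$ give non-proportional inequalities. A facet-defining inequality of a full-dimensional polyhedron is not the average of two non-proportional valid inequalities. Hence a facet (10) comes from a vertex of $\Lambda$. Both claims now follow once (11) is proved for vertices.

Let $\boldsymbol\lambda$ be a vertex and let $J$ be its support, which is nonempty. There is a family $\mathcal V$ of $|J|$ sets with $\boldsymbol\lambda^T\mathbf g(V)=1$ whose vectors $(g_r(V))_{r\in J}$ are linearly independent. In particular, the sets are distinct. For $r\in J$, let

$$\mathcal F_r=\{V\in\mathcal V:\ g_r(V)<1\}.$$

We claim that some $V\in\mathcal V$ lies in at most $2k$ of these families.

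We may assume that each $V$ lies in at least one. Apply Lemma 2.1 with $K=1$ and empty guards. It shows that every $V\in\mathcal V$ has size $p$, and that the members of $\mathcal F_r$ satisfy (5) for row $r$.

For $V,V'\in\mathcal F_r$, the sets $V\setminus N_r$ and $V'\setminus N_r$ are comparable. Otherwise there are $i\in V\setminus V'$ and $i'\in V'\setminus V$, both outside $N_r$. By symmetry assume $h_{ri}\le h_{ri'}$. Then (5) gives $i'\in V$, a contradiction.

Lemma 4.1 now yields

$$\sum_{r\in J}|\mathcal F_r|\le|J|+2k(|J|-1)<(2k+1)|\mathcal V|,$$

which proves the claim. For this $V$, the set $I=\{r\in J:g_r(V)<1\}$ has at most $2k$ elements, and

$$1=\boldsymbol\lambda^T\mathbf g(V)\ge\sum_{r\in J\setminus I}\lambda_r.$$

This gives (11). □

For $k=1$, the bound cannot be improved for any $d\ge3$.

**Theorem 4.2** *For every $d\ge3$ there is an instance with equal probabilities, and $d$ inequalities of the form (3) with overlap 1, such that*

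$$\sum_{r=1}^dg_r\ge(d-2)(1-z_\theta) \tag{12}$$

*defines a facet. Its multipliers $\lambda_r=1/(d-2)$ satisfy (11) with equality for $k=1$.*

**Proof** Use (7)–(8) with $\kappa=1$, so all weights equal 1. Let $f(1)=3$ and $f(r)=r-1$ for $r\ge2$. No value of $f$ occurs more than twice, so we can choose distinct scenarios $e_r\in X_{f(r)}$. Take $N_r=X_r$ and $M_r=\{e_r\}$.

Every feasible $\mathbf z$ vanishes at some $i\in W$. This scenario lies in at most one $N_r$ and at most one $M_r$, hence in at least $d-2$ guards. So (12) is valid.

At the point of $V_j=W\setminus\{e_j\}$, we have $g_j=g_{f(j)}=0$ and $g_r=1$ for all other rows. So (12) is tight there.

Suppose $\boldsymbol\beta^T\mathbf g(V_j)=0$ for all $j$, and let $\bar\beta=\sum_r\beta_r$. Then $\beta_j+\beta_{f(j)}=\bar\beta$ for all $j$. The equations for $j=1,2,3$ give $\beta_1=\beta_2=\beta_3=\bar\beta/2$, and the others give $\beta_r=\bar\beta/2$ for every $r$. Hence $\bar\beta=d\bar\beta/2$, so $\boldsymbol\beta=0$. The vectors $\mathbf g(V_j)$ are therefore independent, and Lemma 3.2 applies. □

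## 5 Consequences for cutting plane methods

### 5.1 Separation

Consider a pool of $P$ single-row inequalities, each stored with its row, a pivot and a guard. Let $(\mathbf y^*,\mathbf z^*)$ satisfy all of them. Exponentially many blends may be formed from the pool, but Theorem 2.2 restricts the search.

**Algorithm 1** Blend from a cut pool

1. List all nonempty sets $J$ of at most $D=k+K+1$ pool members with distinct rows and a common pivot.
2. Compute $\operatorname{cl}(J)$ by (5), and keep $J$ if $\operatorname{cl}(J)$ is a cover.
3. Return the most violated inequality (4) among the sets kept, if any is violated.

**Proposition 5.1** *Suppose that some pool members with distinct rows, a common pivot and overlap at most $k$ satisfy the cover condition, and that $(\mathbf y^*,\mathbf z^*)$ violates their blend (1) by $\varepsilon>0$. Then Algorithm 1 returns a valid inequality violated by at least $\varepsilon$. It runs in polynomial time for bounded $k$ and $\kappa$. For $k=\kappa=1$ it takes $O(P^3n)$ operations once the rows are sorted.*

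**Proof** The output is valid by Proposition 2.1. By Lemma 2.2, some subset $J$ of the given members is kept. The omitted functions $g_r$ are nonnegative at $(\mathbf y^*,\mathbf z^*)$, so omitting them cannot reduce the violation.

For fixed $D$ there are $O(P^D)$ sets $J$, and each closure requires at most $n$ insertions. When $K=1$, keep a pointer in each row, sorted by nonincreasing $h_{ri}$. On inserting $i\notin N_r$, advance the pointer of row $r$ through all $e\in E$ with $h_{re}\ge h_{ri}$, inserting those not yet present. Pointers move only forward, so a closure for three rows takes $O(n)$ operations. □

The returned cut need not be a standard blending inequality, because its validity comes from Proposition 2.1.

### 5.2 Strength of the relaxation

With equal probabilities, one linear program implies all standard blending inequalities without a pool.

**Proposition 5.2** *Suppose all scenarios are equally likely and $d\ge3$. The polyhedron $\mathcal R=\bigcap_{|J|=3}\operatorname{conv}(\mathcal Q_J)$ has an extended formulation with $O(d^3p^3n)$ inequalities. It satisfies every valid single-row inequality, and every blend of any set of rows that has overlap at most 1 and meets the cover condition.*

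**Proof** The second claim follows from Theorem 2.2 with $D=3$.

For the first, we use the disjunction of [8] on three rows. Choose $j_r\in[0,p]$ for each $r\in J$. Fix $z_i=1$ on the first $j_r$ scenarios of row $r$, and bound $y_r$ below by the next value in that row. Add $0\le\mathbf z\le1$ and $\sum_iz_i\le p$.

In the variables $(y_r)_{r\in J}$ and $\mathbf z$, this gives at most $(p+1)^3$ nonempty polyhedra. Each has $O(n)$ inequalities and vertices with integral $\mathbf z$, and they share a recession cone. Their union has convex hull $\operatorname{conv}(\mathcal Q_J)$. By Balas's theorem [3], the convex hull of such a union has an extended formulation whose size is linear in the total size of the pieces. □

The same containment shows that all these blends together can miss a simple aggregated inequality.

**Example 2** *Let $d\ge4$ and $\ell\ge2$. Take $n\ge d\ell$ equally likely scenarios, $p=d\ell-1$, and disjoint sets $G_1,\dots,G_d$ of $\ell$ scenarios each. Let $h_{ri}=1$ on $G_r$ and $h_{ri}=0$ elsewhere. Summing the rows as in [8] gives a mixing set with $p+1$ right-hand sides equal to 1. Its quantile bound (see [10, 11]) is*

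$$y_1+\dots+y_d\ge1. \tag{13}$$

*Inequality (13) defines a facet. For each $r$, it is tight at the point of $\bigcup_{j\ne r}G_j$, and remains tight when any one scenario is added to this set. An equation holding at all these points has zero $\mathbf z$-coefficients, and is then a multiple of the equation of (13). So aggregation yields facets with arbitrarily many rows. Whether it yields facets at all was left open in [12].*

*Now set $y_r=1/(\ell+1)$ for all $r$, $z_i=\ell/(\ell+1)$ on $\bigcup_rG_r$, and $z_i=0$ elsewhere. This point lies in $\mathcal R$. Given three rows $J$, choose $j\notin J$. In the coordinates $(y_r)_{r\in J}$ and $\mathbf z$, it is the average of the point of $G_j$ and the $\ell$ points of the sets $(\bigcup_rG_r)\setminus\{i\}$, $i\in G_j$.*

*For $d=4$, the minimum of $\sum_ry_r$ over $\mathcal Q$ is 1. Over all single-row inequalities and all standard blending inequalities it is at most $16/(p+5)$.*

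## 6 Conclusion and future research

Under the cover condition, the number of rows worth blending is governed by two quantities: the overlap $k$ and the probability ratio $\kappa$. For $k\ge1$ the exact limit is $k+\lceil\kappa\rceil+1$. With equal probabilities, the two-row facets of [12] therefore have counterparts with three rows and none with four. Facets of the form (10) with more rows exist, but for overlap 1 they retain at most the weight of two copies of the pivot term.

Two questions about multipliers remain. For equal probabilities and $k\ge2$, the best constant in place of $2k$ in (11) lies between $k+1$ and $2k$, by Theorems 3.1 and 4.1. We have also not determined the analogue of Theorem 4.1 for unequal probabilities, where the violated sets need not have equal size.
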